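# Covert Control of a Gaussian AR(1) System Against a Noisy Warden: Where the Square-Root Law Ends

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alice controls a stable Gaussian AR(1) system with gain $a\neq0$ for $N$ steps. She wants to reduce the number of samples at which its state lies outside a given band. Willie watches the state through additive white Gaussian noise, and should not be able to tell that she is acting. We ask how many samples she can save with probability tending to one.

Let $r$ be the ratio of Willie's noise variance to the system's. We show that the answer changes at $r=1+a^{-2}$. Below this level, the best saving of any causal controller has order $\sqrt N$. Above it, the square-root law fails. For controllers of bounded amplitude we determine the best exponent exactly, and show that it takes every value in $(1/2,3/4)$ as $r$ varies. The negative results allow Alice to see the real-valued state, while the matching positive results use at most one bit per sample.

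## I. Introduction

A controller that changes the behavior of a system also changes the statistics of its output. Amihood and Cohen [1] asked when such a change can be hidden from an observer. For a stable AR(1) system, they proved that a particular one-bit controller, which confines the state to a band under bounded noise, is detected. For Gaussian noise, they gave conditions under which a controller that sees the real-valued state can hide a change of gain over a limited window, or a single reset. Their model lets the observer's channel be clean or noisy, but their theorems treat the clean channel.

It is natural to ask how far such positive results can go. There is a standard guess. A control of size $u$ yields a benefit of order $u$ per step and a divergence of order $u^2$ per step, so the total covert benefit over $N$ steps should have order $\sqrt N$. Santi, Chen and Gündüz [2] recently proved this law for finite Markov decision processes whose state is observed exactly. In covert communication over Gaussian channels, the warden's noise level affects only the constant in front of $\sqrt N$. Is the same true in covert control? Does the answer depend on how much information the controller uses?

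### A. Main Contribution

We study the stable Gaussian system of [1] when Willie's channel adds white Gaussian noise. Alice's objective is to reduce the number of samples with $|X_n|\ge D$, the event that triggers the threshold controller of [1]. Let $r$ be the ratio of the two noise variances, and put
$$r_c=1+a^{-2}.$$

1. If $r<r_c$, the largest covert saving has order $\sqrt N$. The converse covers every causal controller, with any memory, randomization and amplitude.
2. If $r>r_c$, the best exponent among controllers of bounded amplitude is the number $\theta(a,r)$ of Definition 4. It lies in $(1/2,3/4)$ and takes all values in this interval.
3. In both regimes, one bit per sample attains the optimal exponent.

The failure does not require a very noisy warden. For $a=0.99$, it occurs whenever Willie's signal-to-noise ratio is below about 14 dB.

The mechanism is as follows. A control leaves a first-order trace, through its correlation with Willie's observations, and a second-order trace, through its energy. Alice can weaken the first by making the control oscillate rapidly as a function of the state, since Willie's noise blurs the oscillation. However, the system's noise blurs her benefit in the same way. The level $r_c$ is where the first effect overtakes the second. The energy cannot be hidden in this manner, which keeps the exponent below $3/4$.

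We do not determine factors of size $N^{o(1)}$ when $r\ge r_c$. For $r>r_c$ and controllers of unbounded amplitude, we obtain upper and lower bounds on the exponent, both in $(1/2,3/4)$, but not its exact value.

### B. Related Work

*1) Covert communication.* The square-root law is due to Bash, Goeckel and Towsley [3], and was sharpened in [4], [5]. Our bound on Alice's energy adapts their radiometer, which is also the detector in [1, Theorem 2].

*2) Control.* The closest works are [1] and [2]. Under a divergence budget and an identifiability assumption, [2] shows that the best gain in a finite, fully observed, irreducible model is either bounded or of order $\sqrt N$. Like [2], we use a Poisson equation to write the gain as a sum of one-step terms. Perfect covertness and error exponents in finite models are treated in [6], and planning against an imperfect observer in [7].

*3) Cyber-physical systems.* Bai, Pasqualetti and Gupta [8] relate an attacker's effect on the estimation error to a divergence rate. Zhou and Hu [9] design attacks on partially observed linear systems against a likelihood-based detector. The question here is different: it concerns the growth in $N$ of the benefit at a fixed detection error.

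*4) Deconvolution.* Willie's task resembles the estimation of a linear functional from noisy samples [10]. Two of our tools come from statistics. Polyanskiy, Suresh and Wu [11], [12] used complex interpolation to locate transitions between parametric and slower rates. Kim [13], and Kim and Guntuboyina [14], used Hermite functions as perturbations that are hard to see after Gaussian smoothing. In our problem, the perturbation must be produced by causal feedback, later observations reveal part of it, and its square is visible as well. These features determine both $r_c$ and $\theta$.

## II. Problem Formulation

Fix $0<|a|<1$, $r>0$ and $D>0$. We scale the system's noise to unit variance. The state and Willie's observations are
$$X_n=aX_{n-1}+Z_n-U_n\quad(1\le n\le N),\qquad Y_n=X_n+V_n\quad(0\le n\le N).\tag{1}$$
Here $X_0\sim\mathcal N(0,1/(1-a^2))$, $Z_n\sim\mathcal N(0,1)$ and $V_n\sim\mathcal N(0,r)$ are all independent.

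**Definition 1.** A *controller* chooses $U_n$ as a function of $X_0,\dots,X_{n-1}$ and of independent private randomness. It may depend on $N$. It is *$A$-bounded* if $|U_n|\le A$ always. It is a *one-bit controller* if a sensor with this information sends at most one bit per step, on a fixed schedule, and $U_n$ is a function of the bits sent so far.

Willie knows the model and the controller, but not the private randomness. He tests $\mathcal H_0$, under which $U_n\equiv0$, against $\mathcal H_1$, under which the controller is used. His false alarm and missed detection probabilities are $\alpha$ and $\beta$.

**Definition 2** ([1]). A controller is *$\varepsilon$-covert* if every test has $\alpha+\beta\ge1-\varepsilon$. Willie achieves *$(1-\delta)$-detection* if some test has $\alpha+\beta\le\delta$.

**Definition 3.** Let $X_n^0$ be the uncontrolled trajectory with the same $X_0$ and $Z_n$. Alice's *saving* is
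$$S_N=\sum_{n=1}^N\left(\mathbb 1\{|X^0_n|\ge D\}-\mathbb 1\{|X_n|\ge D\}\right).$$
An exponent $\gamma$ is *achievable* in a class of controllers if, for some $\varepsilon<1$, the class contains a sequence of $\varepsilon$-covert controllers with $\mathbb P\{S_N\ge N^\gamma\}\to1$.

We require the saving with high probability because, as observed in [2], Alice can obtain a linear expected gain simply by acting openly with probability $\varepsilon$.

### A. Notations

$\mathbb P$ and $\mathbb E$ refer to $\mathcal H_1$. The expectation $\mathbb E_0$ and the $L^2$ norm $\|\cdot\|_2$ refer to $\mathcal H_0$. The density of $\mathcal N(0,v)$, extended to complex arguments, is $\varphi_v$. The product $c\cdot x=\sum_j c_jx_j$ involves no conjugation, and $|c|$ is the Euclidean norm. Alice's energy is $\mathcal E=\sum_nU_n^2$.

A window of $m$ states is $\mathbf X_n=(X_n,\dots,X_{n-m+1})$. Under $\mathcal H_0$ its covariance matrix is $\Sigma$, with $\Sigma_{ij}=a^{|i-j|}/(1-a^2)$.

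The positive constant $C$ may change from line to line. It depends only on $a,r,D$ and on fixed parameters such as $A,s,m,k$. It never depends on $N$ or on the controller.

### B. Preliminaries

We use the following standard facts.

- The best test has $\alpha+\beta=1-\mathcal V_T$, where $\mathcal V_T$ is the total variation distance. Also $2\mathcal V_T^2\le D_{KL}\le\chi^2$.
- *Mehler's formula.* Let $\mathrm{He}_k$ be the orthonormal Hermite polynomials. If $\xi,\xi'$ are jointly Gaussian, standard, and have correlation $\kappa$, then $\mathbb E[\mathrm{He}_k(\xi)\mid\xi']=\kappa^k\mathrm{He}_k(\xi')$. Hence functions of $\xi$ and of $\xi'$ have correlation at most $|\kappa|$ in modulus.
- *Hadamard's three-lines theorem.* Let $f$ be bounded and continuous on $0\le\operatorname{Re}z\le1$, and holomorphic inside. If $|f|\le M_j$ on $\operatorname{Re}z=j$ for $j=0,1$, then $|f(s)|\le M_0^{1-s}M_1^s$ for $s\in[0,1]$.

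The first lemma linearizes the saving. Put $q_k=(a^{-2k}-1)/(1-a^2)$ and $D_k=D/|a|^k$, so that $q_1=a^{-2}$. Define
$$\psi(x)=\frac1a\sum_{k\ge1}\left[\varphi_{q_k}(x-D_k)-\varphi_{q_k}(x+D_k)\right].\tag{2}$$
This function is bounded and Lipschitz, and has the sign of $ax$.

**Lemma 1.** For every controller,
$$S_N=\sum_{n=1}^NU_n\psi(X_{n-1})+\mathcal M_N+\mathcal R_N,$$
where $|\mathcal R_N|\le C(1+\mathcal E)$ and $\mathbb E\mathcal M_N^2\le C\sum_n\mathbb E\min(1,|X_n-X_n^0|)$.

Next we define the exponent. Consider the Riccati map
$$R(p)=\left(\frac1r+\frac{a^2}{1+p}\right)^{-1}.$$
It is increasing and concave on $[0,\infty)$, with values in $(0,r)$. Its iterates converge to its unique positive fixed point $P$, which solves $P^2+(1+a^2r-r)P-r=0$. The value of this quadratic at $a^{-2}$ is $(r_c-r)/a^2$. Therefore
$$P-a^{-2}\ \text{ has the sign of }\ r-r_c.\tag{3}$$

For $\ell>0$, let $\rho\in(0,1)$ solve $\rho+1/\rho=2+\ell$. For $s\in[0,1]$, set
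$$w=(1-\rho)(1+\rho^2),\qquad v=\frac{2+\ell}{3+\ell}=\frac{w}{1-\rho^3},\qquad B_s(\ell)=w\,\frac{1-\rho^s}{\rho^s+\rho^3}.\tag{4}$$
As a function of $s$, $B_s(\ell)$ increases strictly from $B_0=0$ to $B_1=\ell$.

**Definition 4.** Let $b=|a|P/(1+P)$ and $\ell(\omega)=r(1+a^2-2|a|\cos\omega)$. Define
$$\Phi(s)=\frac{2P^2}{\pi}\int_0^\pi\frac{B_s(\ell(\omega))\,\sin^2\omega}{\ell(\omega)^2\,(1+b^2-2b\cos\omega)}\,d\omega,$$
$$s^*=\max\{s\in[0,1]:\Phi(s)\le a^{-2}\},\qquad\theta(a,r)=\frac{3-s^*}{4}.$$

The function $\Phi$ arises as a limit over finite windows. Let $\Lambda$ be a positive diagonal $m\times m$ matrix. Write
$$J=\Lambda^{1/2}\Sigma^{-1}\Lambda^{1/2}=\Omega\operatorname{diag}(\ell_j)\Omega^{\mathsf T},\qquad T=\Lambda^{1/2}\Omega\operatorname{diag}(\ell_j^{-1/2}),$$
with $\Omega$ orthogonal. Then $\Sigma=TT^{\mathsf T}$ and $\Lambda=T\operatorname{diag}(\ell_j)T^{\mathsf T}$.

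We call $\xi=T^{-1}\mathbf X_n$ the *standard coordinates* of the window. Under $\mathcal H_0$ they are i.i.d. $\mathcal N(0,1)$. Moreover $X_n=\mathbf e\cdot\xi$, where $\mathbf e=(e_j)$ is the first row of $T$. Let $\rho_j,w_j,v_j$ correspond to $\ell_j$ through (4), and put
$$\Phi_\Lambda(s)=\sum_je_j^2B_s(\ell_j)=\Lambda_{11}\left[B_s(J)J^{-1}\right]_{11}.\tag{5}$$

**Lemma 2.** Let $\Lambda=\operatorname{diag}(\lambda_m,r,\dots,r,\lambda'_m)$, where $\lambda_m,\lambda_m'\in[R(0),r]$ and $\lambda_m\to P$. Then $\Phi_\Lambda(s)\to\Phi(s)$ as $m\to\infty$. The function $\Phi$ increases strictly from $\Phi(0)=0$ to $\Phi(1)=P$. The exponent $\theta$ is continuous in $r$, equals $1/2$ for $r\le r_c$, and lies in $(1/2,3/4)$ for $r>r_c$. As $r\to\infty$,
$$\theta(a,r)=\frac34-(1+o(1))\frac{\log(1/|a|)}{2\log r}.$$

Lemmas 1 and 2 are proved in Appendices A and B.

## III. Main Results

We first give a negative result for arbitrary controllers (Theorem 1). We then sharpen it for bounded controllers (Theorem 2), and match it with one-bit controllers (Theorem 3).

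**Theorem 1.** Let $s\in[0,1]$ satisfy $sP<a^{-2}$. For every $N$, every $K\ge1$ and every controller, Willie has a test with
$$\alpha+\beta\le\mathbb P\left\{|S_N|<KN^{(3-s)/4}\right\}+CK^{-2/3}.\tag{6}$$
In particular, if $r<r_c$, every $\varepsilon$-covert controller satisfies
$$\mathbb P\{|S_N|\ge K\sqrt N\}\le\varepsilon+CK^{-2/3}.$$

Thus, if $S_N/N^{(3-s)/4}\to\infty$ in probability, Willie eventually achieves $(1-\delta)$-detection for every $\delta>0$.

The proof uses a norm that discounts the outcomes on which Alice is exposed. Let $L$ be the likelihood ratio of $\mathcal H_1$ to $\mathcal H_0$ for $Y=(Y_0,\dots,Y_N)$. For a random variable $F$, define
$$\|F\|_*=\mathbb E\left[\min(1,L^{-1/2})\,|F|\right].$$
By the Cauchy–Schwarz inequality and a change of measure,
$$\|F\|_*\le(\mathbb E|F|^2)^{1/2},\qquad\|g(Y)\|_*\le\|g(Y)\|_2.\tag{7}$$
We need three claims. The first is proved in Appendix C.

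**Claim 1.** Every controller satisfies $\|\mathcal E\|_*\le C\sqrt N$.

The second claim is the main step. It bounds the correlation between the control and any exponential of the recent states. Each further observation that Willie uses improves the bound by one Riccati iteration. For $c\in\mathbb C^m$, let
$$p_k=R^k(r),\qquad\Lambda_k=\operatorname{diag}(p_k,r,\dots,r),$$
$$M(c)=e^{c\cdot\Sigma c/2},\qquad Q_k(c)=\operatorname{Re}c\cdot\Sigma\operatorname{Re}c+\tfrac12\,\bar c\cdot\Lambda_kc.$$

**Claim 2.** Assume that either (I) $c$ is purely imaginary, or (II) the controller is $A$-bounded. Let $m\ge1$ and $k\ge0$, and let $I\subseteq[m,N-k]$ be an interval of integers. Then
$$\Big\|\sum_{n\in I}\left(e^{c\cdot\mathbf X_n}-M(c)\right)\Big\|_*\le C\sqrt N\,e^{C|c|+Q_k(c)}.\tag{8}$$
If $k\ge1$, the same bound holds for
$$F_1(c)=\sum_{n\in I}U_{n+1}e^{c\cdot\mathbf X_n}\qquad\text{and}\qquad F_2(c)=\sum_{n\in I}U_{n+1}^2\left|e^{c\cdot\mathbf X_n}\right|.$$

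*Proof.* In case (II), $|X_n-X_n^0|\le A/(1-|a|)$. Hence, in both cases,
$$\mathbb E\left|e^{c\cdot\mathbf X_n}\right|^2\le\exp\left(C|c|+2\operatorname{Re}c\cdot\Sigma\operatorname{Re}c\right).\tag{9}$$
We use induction on $k$, for all $m$ at once.

*The case $k=0$.* Let $g_n=\exp(c\cdot\mathbf Y_n-r\,c\cdot c/2)$, where $\mathbf Y_n$ is the window of observations. Then $\mathbb E_0g_n=M(c)$ and $\mathbb E_0|g_n|^2=e^{2Q_0(c)}$.

Under $\mathcal H_0$, the Markov property and Mehler's formula bound the correlation of $g_n$ and $g_{n+j}$ by $|a|^{j-m+1}$ for $j\ge m$. The second inequality in (7) gives
$$\Big\|\sum_{n\in I}(g_n-M(c))\Big\|_*\le C\sqrt Ne^{Q_0(c)}.$$
Under $\mathcal H_1$, the variables $g_n-e^{c\cdot\mathbf X_n}$ are centered given the states, and are uncorrelated at distance $m$ or more. By (9), their second moments are at most $e^{C|c|+2Q_0(c)}$. The first inequality in (7) now yields (8).

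*From $k$ to $k+1$.* Let $I\subseteq[m,N-k-1]$. Call a variable *small* if its norm $\|\cdot\|_*$ is at most $C\sqrt Ne^{C|c|+Q_{k+1}(c)}$. Put
$$\lambda_0=\frac{arc_1}{1+p_k+a^2r}.$$
Take $\lambda$ with $|\lambda-\lambda_0|\le1$, purely imaginary in case (I). The vector $c'=(\lambda,c_1-a\lambda,c_2,\dots,c_m)\in\mathbb C^{m+1}$ satisfies
$$c'\cdot\mathbf X_{n+1}=c\cdot\mathbf X_n+\lambda(Z_{n+1}-U_{n+1}),\qquad M(c')=M(c)e^{\lambda^2/2}.$$
Completing the square gives
$$\begin{aligned}Q_k(c')-\tfrac12\operatorname{Re}(\lambda^2)&=\operatorname{Re}c\cdot\Sigma\operatorname{Re}c+\tfrac12\Big[(1+p_k)|\lambda|^2+r|c_1-a\lambda|^2+r\sum_{j\ge2}|c_j|^2\Big]\\&=Q_{k+1}(c)+\tfrac12(1+p_k+a^2r)|\lambda-\lambda_0|^2.\end{aligned}\tag{10}$$
Apply (8) to $c'$ and $I+1$, and divide by $e^{\lambda^2/2}$. This shows that
$$\sum_{n\in I}\left(e^{c\cdot\mathbf X_n-\lambda U_{n+1}}\,e^{\lambda Z_{n+1}-\lambda^2/2}-M(c)\right)$$
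is small.

Replacing $e^{\lambda Z_{n+1}-\lambda^2/2}$ by its mean, which is $1$, changes the sum by a martingale. By (9), the second moment of this martingale is at most $CN\exp(C|c|+2\operatorname{Re}c\cdot\Sigma\operatorname{Re}c+|\lambda|^2)$. By (10), it is small. Therefore
$$F(c,\lambda)=\sum_{n\in I}\left(e^{c\cdot\mathbf X_n-\lambda U_{n+1}}-M(c)\right)$$
is small for every such $\lambda$.

We next show that $F_2(c)$ is small. In case (I), this is Claim 1. In case (II), we may assume that $c$ is real, since $F_2(c)=F_2(\operatorname{Re}c)$ and $Q_{k+1}(\operatorname{Re}c)\le Q_{k+1}(c)$. The inequality $2\cosh u-2\ge u^2$ then gives
$$F(c,\lambda_0+1)+F(c,\lambda_0-1)-2F(c,\lambda_0)\ge e^{-A|\lambda_0|}F_2(c),$$
as required.

Finally, $|e^{-\lambda u}-1+\lambda u|\le\frac12|\lambda|^2u^2e^{|u\operatorname{Re}\lambda|}$. So, in both cases,
$$|F(c,\lambda)-F(c,0)+\lambda F_1(c)|\le Ce^{C|c|}F_2(c).$$
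Thus $F(c,0)-\lambda F_1(c)$ is small for $\lambda=\lambda_0$ and for $\lambda=\lambda_0+i$. Subtracting shows that $F_1(c)$ is small. Hence so is $F(c,0)$, which is (8) for $k+1$. ∎

**Claim 3.** Fix $m,k\ge1$, $s\in[0,1]$ and $q<a^{-2}$, and let $I=[m,N-k]$. Suppose that, for all real $t$,
$$\Big\|\sum_{n\in I}U_{n+1}e^{itX_n}\Big\|_*\le CN^{(3-s)/4}e^{C|t|+qt^2/2}.\tag{11}$$
Then (6) holds.

*Proof.* By (2), $\psi(x)=\int\hat\psi(t)e^{itx}dt$ with $|\hat\psi(t)|\le C\sum_je^{-q_jt^2/2}$. The $q_j$ grow geometrically and $q_1>q$. Hence
$$\int|\hat\psi(t)|\,e^{C|t|+qt^2/2}dt\le C\sum_jq_j^{-1/2}<\infty.$$
Integrating (11) gives $\|\sum_{n\in I}U_{n+1}\psi(X_n)\|_*\le CN^{(3-s)/4}$. The boundedly many terms outside $I$ contribute at most $C(1+\mathcal E)$. By Lemma 1 and Claim 1, we obtain $\|S_N\|_*\le CN^{(3-s)/4}$.

Let Willie decide $\mathcal H_1$ when $L>K^{2/3}$. Then $\alpha\le K^{-2/3}$. On the event $L\le K^{2/3}$, the weight in $\|\cdot\|_*$ is at least $K^{-1/3}$. Markov's inequality gives
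$$\mathbb P\{L\le K^{2/3},\ |S_N|\ge KN^{(3-s)/4}\}\le CK^{-2/3},$$
and (6) follows. ∎

*Proof of Theorem 1.* Take $m=1$, and choose $k\ge1$ with $sp_k<a^{-2}$. By Claim 2, the left side of (11) is at most $C\sqrt Ne^{C|t|+p_kt^2/2}$. By the Cauchy–Schwarz inequality and Claim 1, it is also at most $(N\|\mathcal E\|_*)^{1/2}\le CN^{3/4}$. The geometric mean of these bounds, with weights $s$ and $1-s$, is (11) with $q=sp_k$. When $r<r_c$, (3) permits $s=1$. ∎

### A. Negative result under a bounded controller

Theorem 1 uses only Alice's total energy. For a bounded controller, Claim 2 also limits the energy she can spend when the state is atypical. This gives the exact exponent.

**Theorem 2.** Fix $A<\infty$, and let $s\in[0,1]$ satisfy $\Phi(s)<a^{-2}$. Then, for every $N$, every $K\ge1$ and every $A$-bounded controller, Willie has a test satisfying (6). In particular, no exponent above $\theta(a,r)$ is achievable by $A$-bounded controllers.

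*Proof.* By Lemma 2, we can choose $k=m$ so large that $\Lambda=\Lambda_k$ has $\Phi_\Lambda(s)<a^{-2}$. We prove (11) with $q=\Phi_\Lambda(s)$.

Work in standard coordinates, writing $c$ in place of $T^{\mathsf T}c$. Then
$$Q_k(c)=\sum_j\left[(1+\ell_j/2)(\operatorname{Re}c_j)^2+(\ell_j/2)(\operatorname{Im}c_j)^2\right],$$
and Claim 2 gives
$$\|F_1(c)\|_*\le CN^{1/2}e^{C|c|+Q_k(c)}.\tag{12}$$
For a second bound, let $\xi^{(n)}$ be the standard coordinates of $\mathbf X_n$, and put $\gamma_j=2\operatorname{Re}c_j/(3+\ell_j)$. Then
$$\begin{aligned}\|F_1(c)\|_*&\overset{(a)}\le\|F_2(\gamma)\|_*^{1/2}\Big(\mathbb E\sum_{n\in I}e^{(2\operatorname{Re}c-\gamma)\cdot\xi^{(n)}}\Big)^{1/2}\\&\overset{(b)}\le CN^{3/4}\exp\left(C|c|+\tfrac12Q_k(\gamma)+\tfrac14|2\operatorname{Re}c-\gamma|^2\right)\\&\overset{(c)}=CN^{3/4}\exp\Big(C|c|+\sum_jv_j(\operatorname{Re}c_j)^2\Big),\end{aligned}\tag{13}$$
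where (a) is the Cauchy–Schwarz inequality, (b) uses Claim 2 and (9), and (c) follows by substituting $\gamma$.

We interpolate between (13) and (12). Fix a real $t$, and put $y_j=te_j/(\rho_j^{s/2}+\rho_j^{3-s/2})$. On the strip $0\le\operatorname{Re}z\le1$, define
$$c_j(z)=iy_j\left(\rho_j^{z/2}+\rho_j^{3-z/2}\right),$$
$$\Gamma(z)=\frac12\sum_jy_j^2w_j\left(\rho_j^{z/2}+\rho_j^{3-z/2}\right)\left(\rho_j^{-z/2}-\rho_j^{z/2}\right).$$
Both are bounded on the strip, and $|c(z)|\le C|t|$. At $z=s$ we have $c(s)=it\mathbf e$ and $\Gamma(s)=\Phi_\Lambda(s)t^2/2$.

Let $\sigma=\operatorname{Re}z$, and write $\rho_j^{z/2}=\rho_j^{\sigma/2}e^{i\phi_j}$. Then
$$\operatorname{Re}c_j=-y_j(\rho_j^{\sigma/2}-\rho_j^{3-\sigma/2})\sin\phi_j,\qquad\operatorname{Im}c_j=y_j(\rho_j^{\sigma/2}+\rho_j^{3-\sigma/2})\cos\phi_j.$$
Multiplying out gives
$$\operatorname{Re}\Gamma(z)=\frac12\sum_j\left[w_j\frac{1+\rho_j^\sigma}{\rho_j^\sigma-\rho_j^3}(\operatorname{Re}c_j)^2+B_\sigma(\ell_j)(\operatorname{Im}c_j)^2\right].$$
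By (4), the two coefficients are $2v_j$ and $0$ when $\sigma=0$. They are $2+\ell_j$ and $\ell_j$ when $\sigma=1$. Thus $\operatorname{Re}\Gamma$ equals the quadratic form in (13) on the left boundary, and the one in (12) on the right boundary.

Choose a random variable $\Theta$ with $|\Theta|=\min(1,L^{-1/2})$ and $\mathbb E[\Theta F_1(it\mathbf e)]=\|F_1(it\mathbf e)\|_*$. The function
$$f(z)=e^{-\Gamma(z)}\,\mathbb E[\Theta F_1(c(z))]$$
is entire, and is bounded on the strip. Its modulus is at most $CN^{3/4}e^{C|t|}$ on the left boundary and $CN^{1/2}e^{C|t|}$ on the right. The three-lines theorem gives $|f(s)|\le CN^{(3-s)/4}e^{C|t|}$. This is (11), so Claim 3 applies. Letting $s\uparrow s^*$ proves the last statement. ∎

### B. Positive results under a one-bit controller

Theorems 1 and 2 place no limit on what Alice knows about the past states. We now show that one bit per sample matches them.

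**Theorem 3.**

1. For every $r>0$ and $\varepsilon\in(0,1)$, there is a sequence of $\varepsilon$-covert, $1$-bounded, one-bit controllers with $\mathbb P\{S_N\ge\varepsilon\sqrt N/C\}\to1$.
2. For every $r>r_c$ and $\gamma<\theta(a,r)$, there is a sequence of $1$-bounded one-bit controllers that are $\varepsilon_N$-covert with $\varepsilon_N\to0$, and satisfy $\mathbb P\{S_N\ge N^\gamma\}\to1$. They use $o(N)$ bits in total.

For the second part, Alice acts once in each of many short blocks. We first study a single block.

Fix $m\ge2$. A block consists of states $X_0,\dots,X_{2m+1}$, with $X_0$ stationary. Its only nonzero control is $U=U_{m+1}$, which depends on the window $\mathbf X=(X_m,\dots,X_1)$. We reveal both end states to Willie, so that he observes
$$\mathcal O=(X_0,Y_1,\dots,Y_{2m},X_{2m+1}).$$

Under $\mathcal H_0$, observing $X_{j+1}$ with noise variance $p$ amounts to observing $aX_j$ with noise variance $1+p$. Together with $Y_j$, this is equivalent to observing $X_j$ with noise variance $R(p)$. The same holds in reversed time, since the stationary process is reversible. Hence $\mathcal O$ has a linear sufficient statistic for $\mathbf X$, equal to $\mathbf X$ plus independent $\mathcal N(0,\Lambda)$ noise, where
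$$\Lambda=\operatorname{diag}\left(R^{m+1}(0),r,\dots,r,R(0)\right).\tag{14}$$
In standard coordinates, Willie sees each $\xi_j$ with independent noise of variance $\ell_j$.

The next claim supplies the oscillating feedback law. It is proved in Appendix D.

**Claim 4.** Suppose that $\Phi_\Lambda(s)=a^{-2}$ for some $s\in(0,1)$. Then there are real functions $G_N=G_N(\mathbf X)$ such that
$$\|\mathbb E_0[G_N\mid\mathcal O]\|_2\le N^{-1/4+o(1)},\qquad\|\mathbb E_0[G_N^2\mid\mathcal O]\|_2\le C,\qquad\mathbb E_0[G_N\psi(X_m)]\ge N^{-s/4-o(1)}.$$

Fix $0<\eta<(1-s)/4$, and let $G=N^{-1/4-\eta}G_N$ and $n_0=\lceil\log_2N\rceil$. The controller works as follows.

- Before the block, the sensor draws a level $u$ uniformly from $\{\pm2^{-j}:0\le j<n_0\}$ and announces it, one bit per step.
- After seeing $\mathbf X$, it sends one more bit. If $G/u\in(1/2,1]$, this bit is $1$ with probability $G/u$. Otherwise it is $0$.
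- The control $U$ is $u$ times this bit.

Put $\bar G=G\,\mathbb 1\{2^{-n_0}<|G|\le1\}$. At most one level can fire for a given $\mathbf X$, so
$$\mathbb E[U\mid\mathbf X]=\frac{\bar G}{2n_0},\qquad\mathbb E[U^2\mid\mathbf X]\le\bar G^2,\qquad|G-\bar G|\le G^2+\frac1N.\tag{15}$$

**Claim 5.** The $\chi^2$ divergence of the law of $\mathcal O$ under this control from its law under $\mathcal H_0$ is at most $N^{-1-2\eta+o(1)}$.

*Proof.* Let $W=X_{m+1}-aX_m$. The likelihood ratio of the states is the average of $e^{-UW-U^2/2}$ over the sensor's randomness, with the states held fixed. For $|U|\le1$, Taylor's theorem gives
$$\left|e^{-UW-U^2/2}-1+UW\right|\le CU^2e^{2|W|}.$$
The likelihood ratio of $\mathcal O$ is obtained by applying $\mathbb E_0[\,\cdot\mid\mathcal O]$. By (15),
$$\sqrt{\chi^2}\le\|\mathbb E_0[\bar GW\mid\mathcal O]\|_2+C\|\mathbb E_0[\bar G^2e^{2|W|}\mid\mathcal O]\|_2.\tag{16}$$

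For the second term, split according to whether $|W|\le3\sqrt{\log N}$. Since $|\bar G|\le\min(1,|G|)$, its norm is at most
$$e^{6\sqrt{\log N}}\|\mathbb E_0[G^2\mid\mathcal O]\|_2+\left\|e^{2|W|}\mathbb 1\{|W|>3\sqrt{\log N}\}\right\|_2\le N^{-1/2-2\eta+o(1)}+CN^{-9/8}.$$

For the first term, expand $\bar G=\sum_{\mathbf k}g_{\mathbf k}\mathrm{He}_{\mathbf k}(\xi)$ in product Hermite polynomials, where $\sum g_{\mathbf k}^2\le1$. Transform $\mathcal O$ linearly into independent standard Gaussians, the first $m$ of which are the normalized noisy versions of the $\xi_j$. With $\kappa_j=(1+\ell_j)^{-1/2}\in(0,1)$, Mehler's formula shows that $\mathbb E_0[\bar G\mid\mathcal O]$ has Hermite coefficients $\kappa^{\mathbf k}g_{\mathbf k}$.

We may replace $W$ by $\mathbb E_0[W\mid\xi,\mathcal O]$, which is a fixed linear form in $(\xi,\mathcal O)$. Apply the recurrence $x\,\mathrm{He}_k=\sqrt{k+1}\,\mathrm{He}_{k+1}+\sqrt k\,\mathrm{He}_{k-1}$ to each coordinate in this form. With $\deg\mathbf k=\sum_jk_j$, we get
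$$\begin{aligned}\|\mathbb E_0[\bar GW\mid\mathcal O]\|_2^2&\le C\sum_{\mathbf k}(1+\deg\mathbf k)\,\kappa^{2\mathbf k}g_{\mathbf k}^2\\&\overset{(a)}\le C\log^2N\,\|\mathbb E_0[\bar G\mid\mathcal O]\|_2^2+o(N^{-2})\\&\overset{(b)}\le N^{-1-2\eta+o(1)},\end{aligned}$$
where (a) splits the sum at degree $\log^2N$, and (b) uses Claim 4 and (15). Substituting into (16) proves the claim. ∎

*Proof of Theorem 3.* For the first part, take $U_n=\varepsilon N^{-1/2}\operatorname{sgn}(aX_{n-1})$. This is the sign controller of [1] with a vanishing amplitude. The divergence between the laws of the states is $\varepsilon^2/2$, so it is $\varepsilon$-covert.

Here $|X_n-X_n^0|\le CN^{-1/2}$. Lemma 1 therefore gives $S_N=\varepsilon N^{-1/2}\sum_n|\psi(X^0_{n-1})|+o(\sqrt N)$ in probability. The ergodic theorem completes this part.

For the second part, note that $s^*\in(0,1)$. By Lemma 2, for large $m$ the matrix (14) has $\Phi_\Lambda(s)=a^{-2}$ at a point $s\in(0,1)$ arbitrarily close to $s^*$. Fix $m$ and $\eta<(1-s)/4$ such that $(3-s)/4-\eta>\gamma$.

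Alice precedes each block with $n_1=\lceil\log^2N\rceil$ uncontrolled steps, during which the sensor announces the level. There are $\Theta(N/\log^2N)$ blocks, and each uses $O(\log\log N)$ bits.

Suppose that a block ends in state $x$. Given the past, the law of the first state of the next block is within $C|a|^{n_1}(1+|x|)$ of the stationary law in total variation. Also $\mathbb E|X_n|\le C$. Hence, under either hypothesis, the joint law of all blocks, including their controls, is within $CN|a|^{n_1}=o(1)$ of the law of independent copies of the block studied above.

*Covertness.* Given the vectors $\mathcal O$ of all blocks, Willie's remaining observations have the same conditional law under both hypotheses. Indeed, these vectors contain the end states, and there is no control outside the blocks. For independent blocks, Claim 5 bounds the total Kullback–Leibler divergence by $N^{-2\eta+o(1)}$. Thus $\mathcal V_T\to0$.

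*Saving.* By (15) and Claim 4, in one block
$$\mathbb E[U\psi(X_m)]\ge\frac{N^{-(1+s)/4-\eta-o(1)}-CN^{-1/2}}{2n_0},\qquad\mathbb EU^2\le CN^{-1/2}.$$
For independent blocks, $\sum_nU_n\psi(X_{n-1})$ therefore has mean at least $N^{(3-s)/4-\eta-o(1)}$ and variance at most $CN$. The energy has mean at most $C\sqrt N$. The resulting bounds in probability carry over to the actual blocks, and $\mathbb E\mathcal M_N^2\le CN$. Since $(3-s)/4-\eta>\max(\gamma,1/2)$, Lemma 1 gives $\mathbb P\{S_N\ge N^\gamma\}\to1$. ∎

The three theorems and Lemma 2 together give the following.

**Corollary 1.** For every $A\ge1$, the supremum of the exponents achievable by $A$-bounded controllers is $\theta(a,r)$. It is unchanged if Alice is also restricted to one bit per sample, and it does not depend on $D$. For arbitrary controllers, the supremum equals $1/2$ if and only if $r\le1+a^{-2}$. Otherwise it lies between $\theta(a,r)$ and $\frac34-\frac1{4a^2P}$.

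## Appendix

### A. Proof of Lemma 1

Let $f(x)=\mathbb 1\{|x|\ge D\}-\mathbb P\{|X_0|\ge D\}$ and $\sigma_k^2=(1-a^{2k})/(1-a^2)$. With $Z\sim\mathcal N(0,1)$, define
$$\Psi(y)=\sum_{k\ge1}\mathbb Ef(a^{k-1}y+\sigma_kZ),\qquad\Xi(x)=f(x)+\Psi(ax).$$
The $k$th term is $O(|a|^k(1+|y|))$, so the series converges. Since $\sigma_k^2+a^{2k}=\sigma_{k+1}^2$, we have $\mathbb E\,\Xi(y+Z)=\Psi(y)$. Moreover,
$$\Psi'(y)=\sum_{k\ge1}a^{k-1}\left[\varphi_{\sigma_k^2}(D-a^{k-1}y)-\varphi_{\sigma_k^2}(D+a^{k-1}y)\right].$$
Thus $\Psi'$ and $\Psi''$ are bounded, and $\Psi'(ax)=\psi(x)$.

Include the private randomness in the past. Then $d_n=\Xi(X_n)-\Psi(aX_{n-1}-U_n)$ is a martingale difference, and
$$f(X_n)=d_n+\Psi(aX_{n-1}-U_n)-\Psi(aX_n).$$
Define $d_n^0$ in the same way for the uncontrolled trajectory. Subtracting and summing gives
$$S_N=\sum_n(d_n^0-d_n)+\sum_n\left[\Psi(aX_{n-1})-\Psi(aX_{n-1}-U_n)\right]+\Psi(aX_N)-\Psi(aX_N^0).$$

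The second sum differs from $\sum_nU_n\psi(X_{n-1})$ by at most $C\mathcal E$. Put $\Delta_n=X_n^0-X_n=\sum_{j\le n}a^{n-j}U_j$. The final difference is at most $C|\Delta_N|\le C\sqrt{\mathcal E}$ in modulus. This gives the bound on $\mathcal R_N$.

Let $\mathcal M_N$ be the first sum. Since $\Xi$ is a bounded function plus a Lipschitz one, the conditional variance of $d_n^0-d_n$ is at most $C$. Also, $\Delta_n$ is determined by the past, and $f(X_n^0)\ne f(X_n)$ has conditional probability at most $C|\Delta_n|$. So the conditional variance is also at most $C(|\Delta_n|+\Delta_n^2)$. These two bounds prove the lemma. ∎

### B. Proof of Lemma 2

The matrix $\Sigma^{-1}$ is tridiagonal, with diagonal $(1,1+a^2,\dots,1+a^2,1)$ and off-diagonal entries $-a$; see [1]. Its eigenvalues lie in $[(1-|a|)^2,(1+|a|)^2]$. Hence the spectra of the matrices $J$ lie in a fixed compact subset of $(0,\infty)$.

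As $m\to\infty$, $J$ converges entrywise to the symmetric tridiagonal operator $J_\infty$ with entries
$$J_{11}=P,\qquad J_{12}=-a\sqrt{Pr},\qquad J_{jj}=r(1+a^2),\qquad J_{j,j+1}=-ar\quad(j\ge2).$$
The $(1,1)$ entry of every power of $J$ converges as well. By (5) and polynomial approximation,
$$\Phi_\Lambda(s)\to P\int\frac{B_s(\ell)}{\ell}\,d\mu(\ell),\tag{17}$$
where $\mu$ is the spectral measure of $J_\infty$ at the first coordinate.

To compute $\mu$, write $z=r(1-|a|\zeta)(1-|a|/\zeta)$ with $0<|\zeta|<1$. Delete the first row and column of $J_\infty$, and let $g$ be the first diagonal entry of the resolvent of what remains. It satisfies $1/g=r(1+a^2)-z-a^2r^2g$ and vanishes at infinity, so $g=\zeta/(|a|r)$.

The equation $R(P)=P$ reads $r-P=|a|rb$. Therefore
$$\int\frac{d\mu(\ell)}{\ell-z}=\frac1{P-z-a^2Prg}=\frac{\zeta}{|a|r(1-|a|\zeta)(1-b\zeta)}.$$
This is continuous on the closed unit disc, since $b<1$. Stieltjes inversion at $\zeta=e^{i\omega}$, where $z=\ell(\omega)$, gives
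$$d\mu=\frac{2P}{\pi}\,\frac{\sin^2\omega}{\ell(\omega)(1+b^2-2b\cos\omega)}\,d\omega,\qquad0<\omega<\pi.$$
So the limit in (17) is $\Phi(s)$.

The monotonicity of $\Phi$ and its values at $0$ and $1$ follow from those of $B_s$. Together with (3) and the joint continuity of $\Phi$ in $(s,r)$, they give the stated range and continuity of $\theta$.

Finally, the measure $P\,d\mu/\ell$ has total mass $\lim_m\sum_je_j^2=1/(1-a^2)$. For $s=t/\log r$ with $t>0$ fixed, $B_s(\ell(\omega))\to e^t-1$ uniformly as $r\to\infty$. Hence $\Phi(s)\to(e^t-1)/(1-a^2)$, which equals $a^{-2}$ exactly when $e^t=a^{-2}$. Thus $s^*\log r\to2\log(1/|a|)$. ∎

### C. Proof of Claim 1

Let $W_n=Z_n+V_n-aV_{n-1}$, with variance $\sigma^2=1+r(1+a^2)$. Put
$$T_0=\sum_n(W_n^2-\sigma^2),\qquad T_1=\sum_n\left((Y_n-aY_{n-1})^2-\sigma^2\right).$$
The sequence $W_n$ is $1$-dependent. So (7) bounds both $\|T_0\|_*$ and $\|T_1\|_*$ by $C\sqrt N$.

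Since $Y_n-aY_{n-1}=W_n-U_n$, we have $\mathcal E/2=T_1-T_0+2T_Z+2T_V$, where
$$T_Z=\sum_nU_nZ_n-\frac{\mathcal E}8,\qquad T_V=\sum_nU_n(V_n-aV_{n-1})-\frac{\mathcal E}8.$$
Successive conditioning gives $\mathbb Ee^{T_Z/4}=1$. Given the controls, the sum in $T_V$ is centered Gaussian with variance at most $4r\mathcal E$, so $\mathbb Ee^{T_V/(16r)}\le1$. The positive parts of $T_Z$ and $T_V$ therefore have means at most $4$ and $16r$. The claim follows. ∎

### D. Proof of Claim 4

We construct a family of Hermite functions for which the first two quantities can be evaluated. We then select a member that correlates well with $\psi$.

*Step 1: the family.* For $0<w<2v$ and complex $\mu,\mu'$, completing the square gives
$$\int\frac{\varphi_w(y-\mu)\varphi_w(y-\mu')}{\varphi_v(y)}\,dy=\frac{v}{\sqrt{w(2v-w)}}\exp\frac{2v\mu\mu'-(v-w)(\mu^2+\mu'^2)}{2w(2v-w)}.\tag{18}$$
Put $h_j=\sqrt{w_j(1+\rho_j^3)}$. Dropping the index $j$, (4) gives
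$$\begin{aligned}w(2v-w)&=vh^2,&v-w&=v\rho^3,\\(w+\ell)(2+\ell-w)&=(1+\ell)h^2/\rho,&1-w&=(1+\ell)\rho^2.\end{aligned}\tag{19}$$

Define real functions $\nu_{\mathbf n}$ on $\mathbb R^m$, indexed by $\mathbf n\in\mathbb Z_{\ge0}^m$, through the generating function
$$\nu(y;\zeta)=\prod_je^{\rho_j^3\zeta_j^2/2}\varphi_{w_j}(y_j-h_j\zeta_j)=\sum_{\mathbf n}\nu_{\mathbf n}(y)\frac{\zeta^{\mathbf n}}{\sqrt{\mathbf n!}}.$$
On $\mathbb R^m$, write $\varphi_v$, $\varphi_\ell$, $\varphi_{1+\ell}$ and $\varphi_1$ for the corresponding product densities. Apply (18) with the variance pairs $(w_j,v_j)$ and $(w_j+\ell_j,1+\ell_j)$. By (19), there are constants $C_0,C_1$ such that
$$\int\frac{\nu(\cdot;\zeta)\,\nu(\cdot;\zeta')}{\varphi_v}=C_0e^{\zeta\cdot\zeta'},\qquad\int\frac{(\nu(\cdot;\zeta)*\varphi_\ell)(\nu(\cdot;\zeta')*\varphi_\ell)}{\varphi_{1+\ell}}=C_1e^{\sum_j\rho_j\zeta_j\zeta_j'}.$$
Gaussian decay permits differentiation under the integrals. Comparing coefficients gives
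$$\int\frac{\nu_{\mathbf n}^2}{\varphi_v}=C_0,\qquad\int\frac{(\nu_{\mathbf n}*\varphi_\ell)^2}{\varphi_{1+\ell}}=C_1\rho^{\mathbf n}.\tag{20}$$

Let $G_{\mathbf n}=\nu_{\mathbf n}(\xi)/\varphi_1(\xi)$. By Bayes' rule, the second identity in (20) says that
$$\|\mathbb E_0[G_{\mathbf n}\mid\mathcal O]\|_2=\sqrt{C_1}\,\rho^{\mathbf n/2}.\tag{21}$$
Furthermore,
$$\begin{aligned}\|\mathbb E_0[G_{\mathbf n}^2\mid\mathcal O]\|_2&\overset{(a)}\le\int\frac{\nu_{\mathbf n}(y)^2}{\varphi_1(y)}\left(\int\frac{\varphi_\ell(y'-y)^2}{\varphi_{1+\ell}(y')}\,dy'\right)^{1/2}dy\\&\overset{(b)}=C\int\nu_{\mathbf n}(y)^2\exp\Big(\sum_j\frac{y_j^2}2\Big(1+\frac1{2+\ell_j}\Big)\Big)dy\ \overset{(c)}\le\ C,\end{aligned}\tag{22}$$
where (a) is Minkowski's integral inequality, (b) is (18), and (c) uses $1+1/(2+\ell_j)=1/v_j$ and (20). The constant does not depend on $\mathbf n$.

*Step 2: the correlation with $\psi$.* Put
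$$f_{\mathbf n}=\rho^{-s\mathbf n/2}\,\mathbb E_0[G_{\mathbf n}\psi(X_m)],\qquad u_j=e_jh_j\rho_j^{-s/2},\qquad\bar w=\sum_je_j^2w_j.$$
Integrating $\psi(\mathbf e\cdot y)$ against the generating function, with $\zeta_j$ replaced by $\rho_j^{-s/2}\zeta_j$, gives the entire function
$$\mathcal F(\zeta)=\sum_{\mathbf n}f_{\mathbf n}\frac{\zeta^{\mathbf n}}{\sqrt{\mathbf n!}}=\exp\Big(\frac12\sum_j\rho_j^{3-s}\zeta_j^2\Big)\,(\psi*\varphi_{\bar w})(u\cdot\zeta).$$
The function $\psi*\varphi_{\bar w}$ is the series (2) with each $q_k$ replaced by $q_k+\bar w$. With $\bar q=q_1+\bar w$, it follows that
$$|(\psi*\varphi_{\bar w})(z)|\le Ce^{(\operatorname{Im}z)^2/(2\bar q)}.$$

The hypothesis $\Phi_\Lambda(s)=q_1$ enters through the identity
$$\sum_j\frac{u_j^2}{1+\rho_j^{3-s}}=\sum_je_j^2\left(w_j+B_s(\ell_j)\right)=\bar q.$$
By the Cauchy–Schwarz inequality, every real vector $y$ satisfies
$$(u\cdot y)^2\le\bar q\sum_j(1+\rho_j^{3-s})y_j^2.\tag{23}$$
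Equality holds for the unit vector $d$ with $d_j$ proportional to $u_j/(1+\rho_j^{3-s})$. Applying (23) to $\operatorname{Im}\zeta$ gives $|\mathcal F(\zeta)|\le Ce^{|\zeta|^2/2}$. Cauchy's estimate with radii $\sqrt{\max(n_j,1)}$ and Stirling's formula then give
$$|f_{\mathbf n}|\le C\prod_j(1+n_j)^{1/4}.\tag{24}$$

For a lower bound, take $\zeta=itd$ and put $x=t\,u\cdot d$. The term $k=1$ of $(\psi*\varphi_{\bar w})(ix)$ has modulus
$$\frac{2}{|a|\sqrt{2\pi\bar q}}\,e^{(x^2-D_1^2)/(2\bar q)}\,|\sin(xD_1/\bar q)|.$$
The other terms sum to $O(e^{x^2/(2(q_2+\bar w))})$, which is of smaller order. Restrict $t$ to the arithmetic progression on which the sine has modulus one. The equality case of (23) gives, for all large such $t$,
$$e^{-t^2/2}|\mathcal F(itd)|\ge1/C.\tag{25}$$

*Step 3: the choice of $\mathbf n$.* Let $\Pi$ be the joint mass function of independent Poisson variables with means $t^2d_j^2$. Then (25) implies
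$$\sum_{\mathbf n}|f_{\mathbf n}|\sqrt{\Pi(\mathbf n)}\ge1/C.$$
Consider the box in which $|n_j-t^2d_j^2|\le t^{3/2}$ for all $j$. Its complement has $\Pi$-probability at most $Ce^{-t/C}$. By (24) and the Cauchy–Schwarz inequality, the terms outside the box contribute at most
$$C\Big(\sum_{\mathbf n\text{ outside}}\Pi(\mathbf n)\prod_j(1+n_j)^{5/2}\Big)^{1/2}=o(1).$$
The box has $O(t^{3m/2})$ points, so one of them has $|f_{\mathbf n}|\ge t^{-3m/2}/C$. For this point,
$$\rho^{\mathbf n/2}=e^{-(\tau+o(1))t^2},\qquad\tau=\frac12\sum_jd_j^2\log\frac1{\rho_j}>0.$$

Choose $t=\sqrt{\log N/(4\tau)}+O(1)$ in the progression. Then $\rho^{\mathbf n/2}=N^{-1/4+o(1)}$, and
$$|\mathbb E_0[G_{\mathbf n}\psi(X_m)]|=|f_{\mathbf n}|\,\rho^{s\mathbf n/2}\ge N^{-s/4-o(1)}.$$
Let $G_N=\pm G_{\mathbf n}$, with the sign that makes this expectation positive. The other two bounds are (21) and (22). ∎
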